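# Inherited Learning for Opportunistic Spectrum Access in Infrastructure-less Networks with Gradual Turnover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Internet of Things networks consist of many devices that are each active for a short time. Existing regret bounds for opportunistic spectrum access in such networks charge for learning the $N$ channels repeatedly as secondary users (SUs) come and go. We show that entering SUs can instead inherit what the network has learned. The SUs are anonymous, have no global clock, leave without notice, and can listen for other SUs. Every channel is vacant with probability at least a known $\theta$, and entry and exit times are fixed in advance.

Suppose that $S$ SUs take part over $T$ slots, at most $U\le N$ at a time, and that turnover is gradual and never makes the population too small. Our algorithm, tuned to the lifetime $L=UT/S$, has regret $\tilde O(\sqrt{(S+N)UT})$, where $\tilde O$ hides powers of $\log(NL)/\theta$. The numbers of users and channels thus add rather than multiply, and lifetimes polylogarithmic in $N$ suffice for near-optimal long-run throughput. We prove a matching lower bound for $2\le U\le N/256$, $\theta\le 1/2$ and $L$ above a polylogarithmic threshold. We also show that neither condition on the turnover can be dropped.

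## I. Introduction

Much of the licensed spectrum is idle at any moment. Opportunistic spectrum access (OSA) lets secondary users (SUs) transmit on a channel while its primary user (PU) is silent. In an infrastructure-less network, no base station tells the SUs which channels are good or how to share them. The Internet of Things adds a further difficulty: a device wakes up, transmits for a while and disappears.

Kumar, Darak, Hanawal and Yadav [1] designed an algorithm for such networks, called TDN, that needs neither the number of SUs nor a global clock. It relies on *long sensing*, in which an SU checks a vacant channel for other SUs before transmitting. Its regret bound contains two kinds of cost. The SUs look periodically for departures, which gives a term of order $\sqrt T$ over $T$ slots. In addition, every entering SU first characterizes all $N$ channels. The second cost makes the bound vacuous when SUs stay for fewer than $N$ slots.

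We ask whether a network can learn channels that none of its users stays long enough to examine. Long sensing suggests that it might, since a newcomer can listen to the other SUs without disturbing them. However, the statistics of $N$ channels take too long to pass on. In a large network even one entry per active SU is too much for a single user, so no leader can hold the knowledge. Any SU may also vanish in the middle of a message.

We overcome these difficulties when the SUs have long sensing, all vacancy probabilities are at least a known $\theta$, and entry and exit times are fixed in advance. Let $S$ be the total number of SUs and $U\le N$ the largest number present at once. Put $L=UT/S$ and $w=\lfloor\sqrt L\rfloor$. A period is *gradual* if, in any $w$ consecutive slots, the SUs that stay throughout number at least a quarter of the largest population in those slots. It is *sustained* if they also number at least a fraction $\kappa/w$ of the period's largest population. Here $\kappa$ is a fixed power of $\log(NL)/\theta$. Our contributions are as follows.

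1. We give the algorithm IDN (Inheritance in Dynamic Networks), whose only inputs are $N$, $\theta$ and $w$. If the horizon consists of $E\le S/U$ sustained periods, its regret is $\tilde O(\sqrt{(S+EN)UT})$. The cost of turnover, $\tilde O(\sqrt{SUT})$, depends on $N$ only through logarithms (Theorem 1).
2. This rate, capped at $UT$, is minimax optimal up to a factor $O(\kappa)$ when $2\le U\le N/256$, $\theta\le1/2$ and $w\ge2\kappa$. If also $U\ge 50w$, gradual dips of the population to order $U/w$ force regret $\Omega(\min\{UT,\sqrt{NST}\})$ (Theorem 2).
3. With evenly staggered arrivals and $U\ge2$, a lifetime of $\varepsilon^{-2}(\theta^{-1}\log(N/\varepsilon))^{O(1)}$ slots gives a long-run loss of at most $\varepsilon$ per SU and slot. If the SUs instead arrive in simultaneous shifts, a small loss requires a lifetime of order $N/U$ (Remarks 1 and 2).

The exponent in $\kappa$ is large, so these are results about scaling. IDN also lets control signals overlap on purpose, and we claim no improvement in the number of collisions.

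Section II reviews earlier work and Section III gives the model. Section IV describes a central learner with small memory, and Section V shows how the SUs run it. Section VI proves the lower bounds and Section VII concludes.

## II. Literature Review

The dynamic musical chairs algorithm [2] has regret $\tilde O(\sqrt{ST})$, up to factors polynomial in $N$ and the inverse gap between channels. It uses a global clock and relearns the channels in every epoch. TDN [1] and the sensing algorithm of Hanawal and Darak [3] remove the clock, but each entering SU runs its own learning phase. Boursier and Perchet [4] showed how synchronized users can exchange statistics through collisions. They also obtained logarithmic regret when users enter at different times but never leave.

The closest recent result is that of Fan, Zhao, Li and Wang [5], who allow arbitrary entries and exits without a clock. In our notation, their leading terms are $UNS\log T/\Delta^2+U^{3/2}S\sqrt{T\log T}$, where $\Delta$ is a gap. They use only collision feedback, which is weaker than long sensing. As in [1], the bound contains the product $NS$. Xu [6] studies open systems in which arriving agents carry prior estimates, but those agents communicate freely and do not collide.

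Our construction borrows several ideas. The central learner combines upper confidence bounds [7] with the repeated passes of Liau, Price, Song and Yang [8], who treat a single play in constant memory. Groups of unreliable devices have been used to act as reliable nodes in wireless networks [9] and in peer-to-peer networks with churn [10]. Signalling by carrier sensing is the beeping model [11]. Our population estimate is in the style of [12], and our roll call is the classical binary countdown protocol. To our knowledge, no earlier regret bound for users that enter, leave and collide has a turnover cost that is polylogarithmic in $N$.

## III. Network Model

We use the model of [1]. There are $N\ge2$ channels and $T$ slots. Channel $i$ is vacant with unknown probability $\mu_i\ge\theta>0$, independently across channels and slots. A *schedule*, fixed in advance, gives each of $S$ SUs an interval of slots in which it is present. The population at slot $t$ is $U_t\le U\le N$.

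The SUs share slot boundaries and channel labels, and run the same program with private coins. An entering SU knows nothing about the past, the current value of $t$, the population or its own exit time.

In each slot an SU selects one channel and senses whether it is vacant. If it is, the SU either transmits at once or uses long sensing. In the latter case it learns whether some SU is already transmitting, and then transmits or stays silent. A transmitter learns whether it collided, and earns reward 1 if it did not. Given its coins and its past, an SU therefore sees one of at most four outcomes in a slot. To *listen* means to use long sensing and stay silent.

Let $\mathrm{Opt}(k)$ be the sum of the $k$ largest means. The regret is
$$R_T=\sum_{t=1}^T \mathrm{Opt}(U_t)-\mathbb E[\text{total reward}].$$

Our algorithm takes an integer $w\ge2$, whose role is similar to that of the locking time $T_{TL}$ in [1]. Let $\Lambda$ be the least power of two with $\Lambda\ge C_0\ln(Nw)$, and put
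$$\lambda=\lceil\Lambda/\theta\rceil,\qquad \kappa=\lambda^{C_1}.$$
Here $C_0$, and then $C_1$, are sufficiently large absolute constants. The notation $\tilde O$ hides fixed powers of $\lambda$, none of which depends on $T$.

**Definition 1.** A *window* consists of $w$ consecutive slots. Its *core* is the set of SUs present throughout it. An interval $I$ is *gradual* if, for every window in $I$, the size of the core is at least a quarter of the largest population in that window. It is *sustained* if, in addition, every such core has size at least $\kappa U_I/w$, where $U_I=\max_{t\in I}U_t$.

Intervals shorter than $w$ are sustained trivially, so every schedule can be cut into sustained intervals.

## IV. Channel Selection with Small Memory

We first consider a central learner with a *capacity* $m\le N$. In round $j$ it is given a number $k_j\le m$ and selects a set $P_j$ of $k_j$ channels. Each is used for $f_j$ slots. The learner then receives the observations for a subset $P'_j\subseteq P_j$. The other reports are lost.

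### A. Sieve Algorithm

A *record* for a channel stores a number $s$ of observations and the number $x$ of vacancies among them. Its confidence interval is
$$[\mathrm{lo},\mathrm{hi}]=\big[x/s-\sqrt{\Lambda/s},\;x/s+\sqrt{\Lambda/s}\big]\cap[0,1].$$
A *fresh* record has $s=0$ and interval $[0,1]$.

The learner keeps records only for a list $A$ and a test set $B$. A single number $b$ serves as an upper confidence bound for all channels outside $A$. A reserve $K$ holds $m$ channels whose means are at least $a$. Each sweep through the channels shrinks $b-a$ by a factor $2/3$.

> **Algorithm 1: Sieve**
>
> **Initialize.** Set $a=0$, $b=1$, $A=\emptyset$, $K=\{1,\dots,m\}$, and start a sweep.
>
> **Start of a sweep.** Set $d=(b-a)/3$, $G=\emptyset$, $q=m$, and $B=\{1,\dots,m\}$ with fresh records.
>
> **Select($k$).** Line up the channels of $A$ that have $\mathrm{hi}>b$, in decreasing order of $\mathrm{hi}$, followed by the channels of $B$. Return the first $k$ distinct channels.
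>
> **Update.** Add each report to that channel's records in $A$ and $B$. Move every channel of $B$ with $\mathrm{lo}\ge a+d$ to $G$. Delete from $B$ every remaining channel with $\mathrm{hi}\le b-d$. Let $z=m-|B|$.
> 1. If $|G|\ge m$, increase $a$ by $d$, replace $K$ by $m$ channels of $G$, and end the sweep.
> 2. Otherwise, if $q+z>N$, decrease $b$ by $d$, replace $A$ by $G\cup B\cup\{q+1,\dots,N\}$ with fresh records, and end the sweep.
> 3. Otherwise, add $q+1,\dots,q+z$ to $B$ with fresh records and increase $q$ by $z$.
>
> A new sweep starts when one ends. After $J=\lceil\log_{3/2}w\rceil$ sweeps, set $B=K$ permanently and update only the records in $A$.

### B. Analysis of Sieve Algorithm

Charging one unit for each lost report, define the remaining loss per slot in round $j$ as
$$\rho_j=\Big(\mathrm{Opt}(k_j)-\sum_{i\in P'_j}\mu_i-|P_j\setminus P'_j|\Big)_+ .$$

**Lemma 1.** Let $f_1\le\dots\le f_n$ and $\sum_{j\le n} f_j\le\tau$. If every interval computed before the $n$th selection contains its true mean, then
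$$\sum_{j\le n}f_j\rho_j\le \tilde O\big(Nf_n+\sqrt{Nm\tau}\big)+m\tau/w .$$

**Proof:** Channels moved to $G$ have mean at least $a+d$, and deleted channels have mean at most $b-d$. In case 2, every channel that was not deleted enters $A$. Hence we always have $\mu_i\ge a$ on $K$ and $\mu_i\le b$ outside $A$. Also $|A|<2m$, because in case 2 we have $|G|<m$ and $|B|+N-q<m$. At every selection $|B|=m$.

Let $\psi_i=\mathrm{hi}$ if $i\in A$ and its record there has $\mathrm{hi}>b$. Let $\psi_i=b$ otherwise. Then $\mu_i\le\psi_i\le1$, and $P_j$ consists of $k_j$ channels with the largest values of $\psi$. Therefore
$$\rho_j\le\sum_{i\in P'_j}(\psi_i-\mu_i).$$

If $\psi_i>b$, the summand is at most the width of the record in $A$. Otherwise $i\in B$. During the sweeps, its record in $B$ satisfies $\mathrm{lo}<a+d$ and $\mathrm{hi}>b-d$. Its width then exceeds $d$, so $b-\mu_i$ is at most twice that width. After the sweeps, $b-\mu_i\le b-a\le1/w$, and such terms contribute at most $m\tau/w$.

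Fix a record and sum $f_j$ times its width over the rounds in which it is reported. Rounds that start with $s<f_n$ contribute at most $2f_n$ in total. Any other round contributes at most
$$2f_j\sqrt{\Lambda/s}\le 6\sqrt\Lambda\,\big(\sqrt{s+f_j}-\sqrt s\big).$$
The sum is thus at most $2f_n+6\sqrt{\Lambda s^*}$, where $s^*$ is the final count. There are at most $J(N+2m)\le3JN$ records, and their final counts add up to at most $2m\tau$. The Cauchy–Schwarz inequality completes the proof. ∎

The SUs will supply reports in a table of at most $16\Lambda m$ *seats*. A seat is either empty or holds one SU's report, which may be blank. Nonblank reports concern distinct channels. One *iteration* performs Update and then Select($k$), where $k$ is the number of occupied seats capped at $m$. It writes the $r$th selected channel to the $r$th occupied seat.

**Lemma 2.** Over at most $Nw^2$ rounds of at most $w$ slots each, the state of the Sieve fits in $M=O(m\Lambda)$ bits. One iteration is computed by a Boolean circuit of size $m\Lambda^{O(1)}$ and depth $\Lambda^{O(1)}$, with fan-in and fan-out at most two.

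**Proof:** The state has $O(m)$ entries of $O(\Lambda)$ bits, since $a$ and $b$ are multiples of $3^{-J}$. Arithmetic and comparisons on a constant number of entries have circuits of size $\Lambda^{O(1)}$. Square roots can be compared by squaring. Batcher's network [13] sorts $n$ entries with $O(n\log^2n)$ comparators in depth $O(\log^2n)$.

Sort reports and records together by channel. A channel occurs at most three times, so each record finds its report within two positions. Tests are then decided entry by entry, and set sizes are computed by trees of adders. Moving entries between tables, removing duplicates and lining up the channels take a constant number of further sorts. Finally, sort the seats by occupancy, pair them with the line, and sort them back. Trees of copy gates bound the fan-out. ∎

We pad $M$ to a power of two that is at least $m$.

## V. OSA in Dynamic Network

The SUs run the Sieve collectively. They form random committees, each of which stores a part of the state and evaluates a part of the circuit. New committees are formed in every round and inherit the state from the old ones.

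### A. IDN Algorithm

We assume $w\ge\kappa$, since otherwise Theorem 1 holds for any algorithm. Set
$$Q=\lfloor w/(8\lambda)\rfloor,\qquad F=\lfloor Q/3\rfloor,\qquad H=Nw^2 .$$

A *tick* is a slot in which channel 1 is vacant. It carries a 1 if some SU transmits there, and a 0 otherwise. Every SU tuned to channel 1 knows this bit. The pattern 11011 on five consecutive ticks is the *marker*.

> **Algorithm 2: IDN**
>
> **Wait.** Listen on channel 1. On hearing the marker, become a *member* and join the rest of that assembly. On hearing $Q$ consecutive 0s, become a member and start an assembly at the next tick.
>
> **Repeat the following frame.**
> 1. Run the assembly (Subroutine 1), which fixes $m,V,V'$ and $j$.
> 2. Run the control phase (Subroutine 2), padded to $\lfloor\Gamma m/\min(V,V')\rfloor$ slots.
> 3. Data phase: for $f_j=\min\{F,\lceil jm/N\rceil\}$ slots, transmit on the assigned channel whenever it is vacant, and count its vacancies. A member with no channel stays silent.
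> 4. Listen on channel 1 for two ticks.

Here $V$ and $V'$ are the numbers of new and old committees, and $\Gamma=\lambda^{O(1)}$ is specified below. A member that misses required data becomes *void* and stays silent until the next assembly.

> **Subroutine 1: Assembly**
>
> All members send the marker on channel 1. The bits below follow, each preceded by a silent tick. Two silent ticks close the assembly.
>
> **Census.** For each $i=0,\dots,\lfloor\log_2N\rfloor$ there are $\Lambda$ bits, in each of which every member transmits with probability $2^{-i}$. Let $\hat n=2^i$ for the largest $i$ with at least $\Lambda/2$ ones. Set $V=\max\{1,\hat n/\Lambda\}$.
>
> **Header.** Members of the previous frame send its capacity $m$, its committee count $V'$ and its index $j$, followed by a 1.
>
> **Alarm.** Void members send a 1.
>
> **Restart** if any of the following holds:
> - (R1) the final 1 of the header is missing, or the alarm is heard;
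> - (R2) $j=H$;
> - (R3) $m<\min\{N,8\hat n\}$;
> - (R4) $\Gamma m/V>F$.
>
> A restart sets $m=\min\{N,8\hat n\}$, $j=1$ and $V'=V$. It initializes the Sieve and erases all reports and void flags. Without a restart, increase $j$ by one.

The frames from one restart to the next form a *run*.

The control phase is divided into *steps* of $\lambda$ slots. To transmit in a step means to transmit in its first vacant slot on the chosen channel. A *transfer* of one bit takes two steps: the sender transmits in the first for a 1 and in the second for a 0. If all senders agree, their departure can erase the bit but cannot change it.

> **Subroutine 2: Control phase**
>
> Each member joins a uniformly random committee $v\in\{1,\dots,V\}$. Committee $v$ owns channel $v+1$. Its *share* is the $v$th of $V$ equal blocks of the state.
>
> **Handover** (skipped at a restart). There are $\Lambda$ passes. In each pass, every member of the previous frame is a sender with probability $1/2$, and all other members are receivers. A pass has $D=M/\min(V,V')$ transfers. The $r$th carries the state bits whose positions equal $r$ modulo $D$. Each old or new share has at most one such bit. Senders use their old committee's channel, and each receiver listens to the old committee that holds the bit it needs. A member that still lacks a bit of its new share at the end becomes void.
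>
> **Roll call.** Each member forms a fixed-length string consisting of a random $\Lambda$-bit tag, its report from the last data phase (blank if none), and a final 1. Each committee runs $16\Lambda$ turns on its channel, with one step per bit. In each turn all unlisted members contend and the others listen. A contender transmits at its 1s, listens at its 0s, and withdraws if it hears a transmission. If the turn ends in a 1, the resulting string fills that turn's seat and its owner is *listed*. Otherwise the seat is empty.
>
> **Evaluation.** The committees evaluate the circuit of Lemma 2. Each holds the inputs and outputs for its own share and seats, and the gates are divided evenly in a fixed way. A wire between committees is a transfer on the sender's channel. A member that misses a transfer becomes void. A listed member takes the channel written to its seat.

Each committee holds at most $g=(m/V)\Lambda^{O(1)}$ gates, inputs and outputs. The wires entering one level of the circuit form a multigraph on the committees with degree at most $4g$. Greedy edge colouring splits it into at most $8g$ matchings, and the transfers of a matching run simultaneously on distinct channels. The whole control phase therefore fits in the stated time for some $\Gamma=\lambda^{O(1)}$ that does not depend on $C_1$.

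We take $C_1$ large enough that $F\ge512\Lambda\Gamma$, that $\kappa\ge256\Lambda\Gamma w/F$, and that the $O(\Lambda^2)$ ticks in parts 1 and 4 of a frame number at most $F$. A restart gives $m/V\le8\Lambda$. Together with (R4), this limits every control phase to $F$ slots. Hence a frame contains at most $3F\le Q$ ticks.

### B. Analysis of IDN Algorithm

**Lemma 3.** All members are always at the same position of the same frame and agree on $m,V,V'$ and $j$. An SU that has been present for $3Q+4$ ticks is a member.

**Proof:** We use induction on time. The assembly bits after the marker are isolated by silent ticks, and the control phase does not use channel 1. In the data phase, channel 1 carries at most one block of 1s, because its users start together and stop early only by leaving. At least two 0s lie on each side of this block. Hence 11011 occurs only as a complete marker, and an SU that hears it joins at the right position.

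A frame begins with a 1 and has at most $Q$ ticks. A waiting SU can therefore start an assembly only when no member is left. SUs that do so at the same tick are in step. All members observe the same assembly bits and take the same decisions. If the final 1 of the header is heard, some sender was present for the whole header, so the header is correct.

Now count ticks from the entry of an SU. Some frame starts by tick $2Q$, since otherwise the SU would hear $Q$ zeros and start one itself. If the marker of this frame is completed, the SU is a member. If not, all members have left, and the last 1 occurred by tick $2Q+3$. Nobody transmits for the next $Q$ ticks, after which the SU starts a frame. ∎

Fix a partition of the horizon into $E$ gradual intervals. A frame is *regular* if its marker is completed and the window starting at its first slot lies in one of these intervals. We call that window and its core the window and core of the frame. All core SUs are members of the frame.

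The following events are *faults*.

- **(F1)** A channel is busy for $\lambda$ consecutive slots.
- **(F2)** A census violates $n^-/2<\hat n<4n^+$, where $n^+$ and $n^-\ge1$ are the numbers of members at its start and end.
- **(F3)** Two members draw the same tag.
- **(F4)** In a regular frame, a committee has no core SU or has more than $16\Lambda$ members.
- **(F5)** In a handover, for some member $x$ and some other member $y$ from the previous frame, no pass has $y$ as a sender and $x$ as a receiver.
- **(F6)** In a run that has so far executed the Sieve correctly, an interval misses its true mean.

We count (F4) and (F6) only if the run has had no earlier fault.

In the absence of (F1), a frame lasts at most $w/8$ slots and an SU waits at most $w/2$ slots. Consider a regular frame without (F1) or (F2), and let $c$ be the size of its core. Then $c\le n^-\le n^+\le4c$, so
$$c/2<\hat n<16c,\qquad U_t\le\min\{N,8\hat n\}\le\min\{m,8\Lambda V\}\quad\text{throughout its window.}\tag{1}$$

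**Lemma 4.** The number $\Phi$ of faults satisfies $\mathbb E\Phi\le T(Nw)^{-10}$.

**Proof:** There are at most $T$ slots, frames and runs. By the choice of $C_0$, it suffices to bound each probability by $(Nw)^{O(1)}e^{-\Omega(\Lambda)}$.

For (F1), (F3) and (F5), union bounds give $Ne^{-\Lambda}$, $N^22^{-\Lambda}$ and $N^2(3/4)^\Lambda$.

For (F2), condition on the ticks. A census bit equals 1 with probability at most $1/4$ when $2^i\ge4n^+$, and at least $1-1/e$ when $2^i\le n^-$. Hoeffding's inequality [14] gives the bound.

For (F4), the core is determined before the committees are drawn. If $V=1$, the fault is impossible by (1). Otherwise (1) shows that a committee has at least $\Lambda/16$ core SUs and at most $8\Lambda$ members in expectation. Chernoff's bound applies.

For (F6), we check that losing reports causes no bias. A data phase has a length fixed beforehand. As long as a member remains, the timing and membership of the next frame do not depend on the channel states in that phase. If the tags are distinct and every step has a vacant slot, contention in the roll call is decided by tags and exit times alone. These two conditions are also independent of the data-phase states, and we stop the process if either fails. Thus, given the past, whether a report is listed is independent of the observations in it. The observations in a record are therefore an initial segment of an i.i.d. sequence. Hoeffding's inequality gives probability $2e^{-2\Lambda}$ for each of $O(JN)$ possible records and each count $s\le Hw$. ∎

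Remove the first and last $2w$ slots of each interval, and all slots within $Hw$ of a fault. At most $E+\Phi$ intervals remain, which we call *stretches*. A frame is *inner* if it meets a stretch.

**Lemma 5.** Every slot of a stretch with $U_t>0$ lies in an inner frame. Every inner frame has the following properties.

1. It is regular, as are the two frames before it and the frame after it.
2. Rule (R1) does not apply in it. In it and in the next frame, every member that stays to the end of the control phase is listed and receives a channel.
3. Up to and including this frame, its run executes the Sieve correctly, and all intervals contain their true means.

**Proof:** Let $t$ be such a slot. The window ending at $t$ has a nonempty core. By Lemma 3, an SU of this core is a member throughout the second half of the window. Thus a regular frame is in progress at the middle of the window. The core of a regular frame completes the next marker, so all later frames that start by $t+w$ are regular. Since frames last at most $w/8$ slots, the first assertion and property 1 follow. A run has at most $H$ frames, so the runs containing these four frames have had no fault.

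Consider any of the last three of these frames. We claim that nobody becomes void in it. At a restart there is no handover. Otherwise no alarm was heard, so the core SUs of the previous frame are not void. They are still present and, by the absence of (F4), hold every old share. By the absence of (F5), every member obtains its new share. Each new committee contains a core SU, so by induction every transfer in the evaluation succeeds. This proves the claim. In the inner frame, therefore, there is no alarm, and the previous core supplies the header.

While a committee has unlisted members, each turn either lists one or sees one leave. Hence $16\Lambda$ turns suffice. By (1), at most $m$ members are listed, so each receives a channel. This proves property 2.

Earlier frames of the run need not be regular. Call a frame *complete* if every committee has a non-void member at the end of its control phase. If a frame is incomplete, some share is lost, and the next frame of the same run is incomplete too. An inner frame is complete, so all earlier frames of its run are complete.

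In these frames, induction shows that the non-void members of a committee hold the same correct values. Indeed, transfers never change a bit, and all these members observe the same roll call. A turn that ends in a 1 records a genuine string, because the final transmitter sent all its 1s and heard silence at all its 0s. Each frame thus performs one iteration on genuine reports. The absence of (F6) gives property 3. ∎

**Theorem 1.** Suppose that the horizon is partitioned into $E$ gradual intervals. For every $\mu\in[\theta,1]^N$, the regret of IDN satisfies
$$R_T\le\kappa\Big[\frac{UT}{w}+(S+EU)\,w+\sqrt{NXT}\Big],$$
where $X=EU$ if all the intervals are sustained, and $X=S+EU$ otherwise.

The first term pays for assemblies and control phases. The second pays for entries, exits and the boundaries between intervals. Only the third term, the cost of learning, grows polynomially with $N$.

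**Proof:** We count only rewards from data phases, and replace each by its conditional mean.

*Removed slots.* These cost at most $U(4Ew+3Hw\Phi)$. By Lemma 4, the expectation is at most $4EUw+UT/w$.

*Entering and leaving SUs.* Fix a run with capacity $m$ that contains an inner frame. Let $n$ be the index of its last inner frame, and let $\tau$ be the total length of its first $n$ frames. For $j<n$, the set $P'_j$ consists of the channels reported in frame $j+1$. Let $P'_n$ consist of the channels whose users stay to the end of frame $n$.

Consider a data slot $t$ of an inner frame $j$, with $y_t$ waiting SUs. The members use distinct channels and $U_t\le k_j+y_t$. The regret of this slot is therefore at most
$$y_t+|P_j\setminus P'_j|+\rho_j .$$
Each SU contributes at most $w/2$ to the sum of the $y_t$. By Lemma 5, a channel in $P_j\setminus P'_j$ belongs to an SU that leaves before the end of the next frame. Each SU thus contributes at most $2F$ through the second term. Over all runs, the first two terms cost at most $Sw$.

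*Remaining regret of a run.* By (1), applied to an inner frame and its predecessor, the population in the frame is at most $m$ and at most $8\Lambda\min(V,V')$. Its slots outside the data phase therefore cost $\tilde O(m)$.

Let $n'$ be the number of frames $j\le n$ with $f_j<F$. These come first and have $f_j\ge jm/N$. Hence
$$n'\le\sqrt{2N\tau/m},\qquad n\le n'+\tau/F,\qquad Nf_n\le n'm+2N.$$
If $N\le m\tau$, these inequalities and Lemma 1 bound the cost of the non-data slots, together with the terms $\rho_j$, by
$$\tilde O\big(\sqrt{Nm\tau}+m\tau/w\big).\tag{2}$$
If $N>m\tau$, the trivial bound $m\tau$ gives (2) directly.

*Sum of the capacities.* Every run considered has $m<32U$, by the absence of (F2) in its first frame. Within each stretch, group consecutive runs into maximal *chains* in which every run after the first is started by (R3). The capacities in a chain increase strictly, and each is a power of two or equals $N$. Their sum is thus at most three times the last one.

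At most $2(E+\Phi)$ chains are first or last in their stretch, and at most $T/H$ are ended by (R2). In any other chain, the last run starts in an inner frame and, by Lemma 5, is ended by (R4) in an inner frame. Let $m$ be its capacity. More than $m/32$ SUs were present at its first census. By (1) and (R4), the population when it ends is less than
$$8\Lambda\Gamma m/F\le m/64 .$$

If the interval $I$ containing the stretch is sustained, this cannot happen. Indeed, $m<32U_I$ would give a core smaller than $256\Lambda\Gamma U_I/F\le\kappa U_I/w$. Otherwise, more than $m/64$ SUs left during the run, so the capacities of these last runs sum to at most $64S$. In both cases,
$$\sum_{\text{runs}}m=O(X+U\Phi+UT/H).$$

The lengths $\tau$ sum to at most $T$. By Cauchy–Schwarz, Jensen's inequality and Lemma 4, the expected sum of (2) is
$$\tilde O\Big(\sqrt{NT(X+UT/H)}+UT/w\Big)=\tilde O\big(\sqrt{NXT}+UT/w\big),$$
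where we used $H=Nw^2$. The hidden power of $\lambda$ does not depend on $C_1$, so the theorem follows for large $C_1$. ∎

**Remark 1.** Suppose that each of $U\ge2$ positions passes to a new SU every $L$ slots, and that position $i$ changes hands at times equal to $\lfloor iL/U\rfloor$ modulo $L$. Take $w=\lfloor\sqrt L\rfloor\ge2\kappa$. Every core has at least $U-\lceil wU/L\rceil\ge U/2$ SUs, so the whole horizon is sustained. Theorem 1 gives
$$\limsup_{T\to\infty}\frac{R_T}{UT}\le\frac{3\kappa}{\sqrt L}.$$
A lifetime $L=\varepsilon^{-2}(\theta^{-1}\log(N/\varepsilon))^{O(1)}$ therefore gives a loss of at most $\varepsilon$ per SU and slot. For fixed $\varepsilon$ and $\theta$, each SU senses only polylogarithmically many channels in its life.

## VI. Lower Bounds

In this section $\theta\le1/2$, and the bounds apply to every algorithm. The first lemma shows that SUs who inherit too little information must learn the channels again.

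**Lemma 6.** Let $N\ge256U$. Consider $n$ consecutive slots, at least $3n/4$ of which have exactly $U$ SUs. Suppose that the SUs appearing in these slots have together spent at most $U/50$ slots in the network beforehand. Put
$$\nu=\lfloor32Un/N\rfloor,\qquad \Delta=1/(12\sqrt{\nu+1}).$$
Give mean $1/2+\Delta$ to a uniformly random set $\mathcal G$ of $U$ channels, and mean $1/2$ to the others. Then the expected regret in these slots is at least
$$\Delta Un/2=\Omega\big(\min\{Un,\sqrt{NUn}\}\big).$$

**Proof:** Give each channel a list of independent states, and use the next entry in each of the $n$ slots in which that channel is selected. Let $Y$ consist of the first $\nu$ entries of all lists. Generate the later entries by comparing independent uniform variables with the means. Let $W$ consist of $Y$, these uniform variables, the SUs' coins and their earlier observations.

Given the coins, the earlier observations take at most $4^{U/50}$ values. The divergence of $\mathrm{Bernoulli}(1/2+\Delta)$ from a fair coin is at most $4\Delta^2$. The mutual information therefore satisfies
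$$I(\mathcal G;W)\le4U\nu\Delta^2+\frac U{50}\ln4\le\frac U{16}.$$

Call a channel *heavy* if it is selected in more than $\nu$ of the slots. There are at most $Un/(\nu+1)<N/32$ heavy channels. Let $Z$ be the number of them in $\mathcal G$. Given $W$, we can simulate the $n$ slots by asking whether a channel lies in $\mathcal G$ only when it becomes heavy.

Let $P$ be the joint law of $(\mathcal G,W)$, and let $P_0$ be the product of its marginals. Under $P_0$, the count $Z$ in this simulation is dominated by a hypergeometric variable with $\lfloor N/32\rfloor$ draws. Its exponential moment is at most that of the corresponding binomial variable [14, Theorem 4], so $\ln\mathbb E_{P_0}e^Z\le(e-1)U/32$. The variational inequality
$$\mathbb E_PZ\le \mathrm{KL}(P\|P_0)+\ln\mathbb E_{P_0}e^Z$$
(see [15, Chapter 4]) now gives $\mathbb E_PZ\le U/8$.

The expected number of selected pairs (channel in $\mathcal G$, slot) is at most $U\nu+n\,\mathbb E_PZ\le Un/4$. A slot with $U$ SUs has regret at least $\Delta$ times the number of unselected channels of $\mathcal G$. Every other slot has nonnegative regret. The total is at least $\Delta(3Un/4-Un/4)$. ∎

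The next lemma gives the cost of unannounced departures. It holds even when the means are known.

**Lemma 7.** Let $U\ge2$, $4\le L\le T$, $w=\lfloor\sqrt L\rfloor$ and $g=\lfloor U/2\rfloor$. Let $g$ channels, called *good*, have mean 1, and let the others have mean $1/2$. Every algorithm has regret $\Omega(UT/\sqrt L)$ on some schedule with $S\le2UT/L$, with $U_t\le2g$, and with every core of size at least $g$.

**Proof:** Arrange $2g$ positions in $g$ pairs, and cut the horizon into cycles of $L$ slots. Let $D=\lfloor\sqrt{L/2}\rfloor$ and $p=1/(16D)$. Divide the last $D^2$ slots of each complete cycle into $D$ blocks of length $D$.

A pair is *intact* if it has lost no SU in the current cycle. At the start of a block, each intact pair independently loses its first SU with probability $p$, loses its second with probability $p$, and otherwise loses neither. Empty positions are refilled after the block. A window meets at most one such loss per pair, so every realization has the stated properties.

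Since $U_t\ge g$, we have $\mathrm{Opt}(U_t)=(U_t+g)/2$. The conditional mean reward is at most half the number of selected channels plus half the number of selected good channels. The regret of a block is therefore at least the expectation of
$$Y/4+Z/2,\tag{3}$$
where $Y$ counts the SUs that share a channel at some time in the block, and $Z$ counts the unselected pairs (good channel, slot).

Fix a block. Condition on earlier departures, all coins and all channel states. Let $h$ be the number of pairs that are not intact. The *solo path* of an SU $x$ is the sequence of channels it would select in the block if it stayed and never shared a channel. Let $\gamma_x\le D$ be the number of slots this path spends on good channels. Call a set of SUs *compatible* if no two of their solo paths use the same channel in the same slot.

Suppose first that every compatible set has $\sum\gamma_x<gD/2$. The SUs that stay and never share a channel form a compatible set. Hence $Z\ge D(g/2-Y)_+$, and (3) is at least $g/8$.

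Otherwise, take a compatible set with $\sum\gamma_x\ge gD/2$, and let $\mathcal K$ consist of its SUs in intact pairs. For $x\in\mathcal K$, let $q_x$ be the probability that $x$ shares a channel, given that its pair loses nobody. Fix the departures in the other pairs. If $x$ shares no channel when it stays, then the other SUs behave identically when it leaves, and its solo path is unused. The solo paths in $\mathcal K$ are disjoint, so the expectation of (3) is at least
$$\sum_{x\in\mathcal K}\Big[\frac{(1-2p)q_x}4+\frac{p(1-q_x)\gamma_x}2\Big]\ge\sum_{x\in\mathcal K}\frac{\gamma_x}{32D}\ge\frac{g/2-2h}{32}.$$

The last bound holds in both cases. Since $\mathbb Eh\le2pDg=g/8$, each block costs at least $g/128$. There are $D\lfloor T/L\rfloor$ blocks, and some realization of the schedule has at least the average regret. ∎

**Theorem 2.** Let $\theta\le1/2$, $2\le U\le N/256$, $L\le T$ and $w=\lfloor\sqrt L\rfloor\ge2\kappa$. Consider all $\mu\in[\theta,1]^N$ and all schedules with at most $U$ SUs at a time and at most $2UT/L$ in total. The following minimax rates hold up to a factor $O(\kappa)$, and IDN attains them.

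(a) Let $1\le E\le T/L$. Over the schedules that can be cut into at most $E$ sustained intervals, the minimax regret is
$$\min\Big\{UT,\ \frac{UT}{\sqrt L}+\sqrt{ENUT}\Big\}.$$

(b) Let $U\ge50w$. Over the schedules that are gradual on the whole horizon and whose cores all have size at least $U/(100w)$, the minimax regret is
$$\min\big\{UT,\ T\sqrt{NU/L}\big\}.$$

With $S=UT/L$, the uncapped rates are of order $\sqrt{(S+EN)UT}$ and $\sqrt{NST}$. Part (a) shows that abrupt replacements force relearning. Part (b) shows that the bound $\kappa U_I/w$ in Definition 1 is necessary up to a factor $O(\kappa)$.

**Proof:** Both upper bounds follow from Theorem 1 and $R_T\le UT$.

For (a), the schedule of Lemma 7 is sustained because $w\ge2\kappa$. It gives the term $UT/\sqrt L$. For the other term, let $E$ successive groups of $U$ SUs each stay for $\lfloor T/E\rfloor$ slots, with the last group staying to the end. Apply Lemma 6 to every group with the same random set $\mathcal G$. The sum is $\Omega(\min\{UT,\sqrt{ENUT}\})$, and some $\mathcal G$ attains at least this average.

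For (b), let $u=\lfloor U/(50w)\rfloor\ge U/(100w)$. Cut the horizon into periods of $L$ slots, each with its own $U$ SUs. Of these, $u$ enter $w$ slots before the period begins, or at slot 1 for the first period. Within the period, their number doubles every $w$ slots, capped at $U$. Near the end it passes through the same values in reverse, so that $u$ remain for the last $2w$ slots and then leave. The last $u$ SUs of the final complete period stay until $T$.

Changes in the population are at least $w$ slots apart. Each consists only of entries or only of exits, and changes the population by a factor of at most two. The schedule is therefore gradual, and every core has size at least $u$. The rise and fall take $O(w\log U)\le L/4$ slots per period. Since $uw\le U/50$, Lemma 6 applies to every period. Summing over the $\lfloor T/L\rfloor$ periods proves (b). ∎

**Remark 2.** Let $N\ge256U$, and let the SUs of Remark 1 change hands simultaneously. Lemma 6 then forces a constant loss per SU and slot whenever $L\le N/U$. For a fixed small loss, staggering the same users thus reduces the lifetime needed from at least order $N/U$ to a power of $\log N$.

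**Remark 3.** A logarithmic lifetime is needed under every schedule. Give mean 1 to $U$ uniformly random channels and mean $1/2$ to the others, and let $k=\lfloor\log_4(N/U)\rfloor$. Given its coins, an SU can reach at most $1+4+\dots+4^{k-1}\le N/(3U)$ channels in its first $k$ slots, whatever it observes. With probability at least $2/3$, none of them has mean 1. Hence some $\mu$ gives $R_T\ge\frac13\sum_x\min\{L_x,k\}$, where $L_x$ is the lifetime of SU $x$.

## VII. Conclusions and Future Works

With long sensing and sustained turnover, an infrastructure-less network can retain what it learns while all of its users are replaced. The regret then separates into a learning cost of order $\sqrt{NUT}$ and a turnover cost of order $\sqrt{SUT}$. Under the conditions of Theorem 2, both are optimal up to powers of $\log(NL)/\theta$.

We leave open whether the same rate is possible with collision feedback alone, or without tuning $w$ to the lifetime. A practical version would also need much smaller logarithmic factors and fewer control transmissions.
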